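# Simulating Weighted Path Orders over Simple Algebras: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saito and Hirokawa showed that the weighted path order of a simple algebra coincides with a semantic path order based on an order pair, and with its monotonic version. We prove this theorem directly from the definitions by one induction with three cases. For simple algebras, the same induction gives the coincidence when arguments are permuted or compared as multisets.

## 1 Introduction

Path orders can use semantic information in two ways. A *weighted path order* (WPO) [13] first compares two terms in an algebra, and inspects their structure only if the decrease is merely weak. A *semantic path order* (SPO) [6] follows the structure of the terms, and consults a given order on terms in place of a precedence. Intersecting it with a suitable preorder yields a *monotonic semantic path order* (MSPO) [1, 2].

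Geser [4] observed that SPOs simulate a version of the Knuth–Bendix order. Saito and Hirokawa [9, 10] obtained a simulation for WPOs. From an algebra and a precedence they construct an SPO and an MSPO, and their main theorem says that both equal the WPO when the algebra is simple. The note [9] omits the proof. The conference paper [10] proves the two inclusions between the WPO and the SPO by separate inductions, translating derivations clause by clause. Later work [8, 11, 12] replaces the algebra and the precedence by order pairs on terms.¹

This note proves the theorem without translating derivations. We ask how the algebra compares the two terms. If the decrease is strict, both orders hold. If there is not even a weak decrease, both fail. In the remaining case the two definitions are the same. Two inductions, over the four clauses of the WPO and the three of the SPO, are thus replaced by one induction over three cases. The lexicographic comparison is never unfolded, and transitivity, stability and well-foundedness of the path orders are not used.

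The construction of the SPO is due to Saito and Hirokawa. So is the idea, used in our first case, that simplicity passes a strict decrease on to the arguments of the right-hand term [9, Section 3]. Our contribution is the case distinction that settles both directions at once.

Section 2 fixes the notation for WPOs, and Section 3 contains the proof. Section 4 applies the proof to other ways of comparing roots and arguments. Section 5 lists remaining questions.

¹ The description of the proof in [10] is from memory. We have not seen the proofs of the later generalization in [8] and [12, Theorem 3.33], so our comparison of proofs is with [10] only.

## 2 Weighted Path Orders

We consider terms over a finite signature $\mathcal F$ and an infinite set of variables. The size of a term $t$ is written $|t|$. A relation on terms is *stable* if it is closed under substitutions, and it has the *subterm property* if it relates every term to each of its proper subterms. An *order pair* $(\gtrsim,>)$ consists of a quasi-order and a strict order with ${\gtrsim}\cdot{>}\cdot{\gtrsim}\subseteq{>}$. It is stable if both components are. A *precedence* $\succsim$ is a quasi-order on $\mathcal F$, with strict part $\succ$.

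An *ordered algebra* $\mathcal A$ consists of a non-empty set $A$, a strict order $>$ on $A$ with reflexive closure $\geqslant$, and a function $f_{\mathcal A}\colon A^n\to A$ for each $n$-ary $f\in\mathcal F$. It is called

- *simple* if $f_{\mathcal A}(a_1,\dots,a_n)\geqslant a_i$ always holds;
- *weakly monotone* if every $f_{\mathcal A}$ preserves $\geqslant$ in each argument; and
- *well-founded* if $>$ is well-founded.

We write $s>_{\mathcal A}t$ if under every assignment the value of $s$ is greater than that of $t$. The relation $\geqslant_{\mathcal A}$ is defined likewise from $\geqslant$. We need two elementary facts.

- **(A1)** $(\geqslant_{\mathcal A},>_{\mathcal A})$ is a stable order pair with ${>_{\mathcal A}}\subseteq{\geqslant_{\mathcal A}}$.
- **(A2)** If $\mathcal A$ is simple, then $\geqslant_{\mathcal A}$ has the subterm property.

The order properties in (A1) are inherited pointwise from $A$, with irreflexivity using $A\neq\varnothing$. Stability holds because the value of $t\sigma$ is the value of $t$ when each variable $x$ is assigned the value of $x\sigma$. For (A2), apply simplicity along the path from the root to the subterm.

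**Definition 1** ([13], in the form used in [9]). Given an ordered algebra $\mathcal A$ and a precedence $\succsim$, the *weighted path order* $s>_{\mathsf{wpo}}t$ holds if

1. $s>_{\mathcal A}t$, or
2. $s\geqslant_{\mathcal A}t$, $s=f(s_1,\dots,s_m)$, and
   - a. $s_i\geqslant_{\mathsf{wpo}}t$ for some $i$, or
   - b. $t=g(t_1,\dots,t_n)$, $s>_{\mathsf{wpo}}t_j$ for all $j$, and
     - (i) $f\succ g$, or
     - (ii) $f\succsim g$ and $(s_1,\dots,s_m)>_{\mathsf{wpo}}^{\mathsf{lex}}(t_1,\dots,t_n)$.

For this and all later path orders, $\geqslant$ denotes the reflexive closure and $\mathsf{lex}$ the lexicographic extension. We refer to the clauses as WPO 1, WPO 2a, and so on. Both WPO 1 and WPO 2 entail $s\geqslant_{\mathcal A}t$, so

$$
{\geqslant_{\mathsf{wpo}}}\subseteq{\geqslant_{\mathcal A}}. \tag{1}
$$

## 3 Identifying WPOs with SPOs

We use the lexicographic variant [9] of Borralleras' order [1].

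**Definition 2.** Given relations $\sqsupseteq$ and $\sqsupset$ on non-variable terms, the *semantic path order* $s>_{\mathsf{spo}}t$ holds if $s=f(s_1,\dots,s_m)$ and

1. $s_i\geqslant_{\mathsf{spo}}t$ for some $i$, or
2. $t=g(t_1,\dots,t_n)$, $s>_{\mathsf{spo}}t_j$ for all $j$, and
   - a. $s\sqsupset t$, or
   - b. $s\sqsupseteq t$ and $(s_1,\dots,s_m)>_{\mathsf{spo}}^{\mathsf{lex}}(t_1,\dots,t_n)$.

Given also a relation $\gtrsim$ on terms, the *monotonic semantic path order* $>_{\mathsf{mspo}}$ is ${\gtrsim}\cap{>_{\mathsf{spo}}}$.

To compare $s$ with $t$, Definitions 1 and 2 refer recursively only to pairs $(s_i,t)$, $(s,t_j)$ and $(s_i,t_j)$. Both are therefore recursions on $|s|+|t|$.

The parameters of an MSPO are normally required to satisfy the following conditions.

**Definition 3** ([1]). A *reduction triple* $(\gtrsim,\sqsupseteq,\sqsupset)$ consists of a stable quasi-order $\gtrsim$ closed under contexts and a stable order pair $(\sqsupseteq,\sqsupset)$ on non-variable terms, such that $\sqsupset$ is well-founded and $u\gtrsim v$ implies $f(\dots,u,\dots)\sqsupseteq f(\dots,v,\dots)$. The last condition is called *harmony*.

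Fix an ordered algebra $\mathcal A$ and a precedence $\succsim$. Following [9], for terms $s$ and $t$ with root symbols $f$ and $g$ we put

$$
\begin{aligned}
s\sqsupseteq t &\iff s>_{\mathcal A}t\ \text{ or }\ (s\geqslant_{\mathcal A}t\text{ and }f\succsim g),\\
s\sqsupset t &\iff s>_{\mathcal A}t\ \text{ or }\ (s\geqslant_{\mathcal A}t\text{ and }f\succ g).
\end{aligned}
$$

Thus ${\sqsupset}\subseteq{\sqsupseteq}\subseteq{\geqslant_{\mathcal A}}$. From now on, $>_{\mathsf{spo}}$ and $>_{\mathsf{mspo}}$ are induced by $(\geqslant_{\mathcal A},\sqsupseteq,\sqsupset)$.

The next lemma, also from [9], says that these parameters are legitimate. We verify it for completeness. The proof of the coincidence does not use it.

**Lemma 4.** *If $\mathcal A$ is weakly monotone and well-founded, then $(\geqslant_{\mathcal A},\sqsupseteq,\sqsupset)$ is a reduction triple.*

*Proof.* Weak monotonicity makes $\geqslant_{\mathcal A}$ closed under contexts, and together with $f\succsim f$ this gives harmony. Stability follows from (A1), as substitutions preserve root symbols. Clearly $\sqsupseteq$ is reflexive and $\sqsupset$ is irreflexive.

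Consider a finite $\sqsupseteq$-chain from $s$ to $t$. If some step lies in $>_{\mathcal A}$, then $s>_{\mathcal A}t$. Otherwise $s\geqslant_{\mathcal A}t$ and the roots descend in the precedence, strictly at each $\sqsupset$-step. Hence $s\sqsupseteq t$, and $s\sqsupset t$ if the chain has a $\sqsupset$-step. So $(\sqsupseteq,\sqsupset)$ is an order pair.

Evaluating an infinite $\sqsupset$-chain under a fixed assignment shows that only finitely many of its steps lie in $>_{\mathcal A}$. After these the roots would descend strictly forever, which is impossible in a finite signature. ∎

We come to the theorem of Saito and Hirokawa. It needs neither weak monotonicity nor well-foundedness.

**Theorem 5.** *If $\mathcal A$ is simple, then ${>_{\mathsf{wpo}}}={>_{\mathsf{spo}}}={>_{\mathsf{mspo}}}$.*

*Proof.* We show $s>_{\mathsf{wpo}}t\iff s>_{\mathsf{spo}}t$ by induction on $|s|+|t|$. By the induction hypothesis, the two orders agree on all recursive comparisons.

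*Case 1: $s>_{\mathcal A}t$. Both sides hold.* The left side is WPO 1. If $t$ is a proper subterm of $s$, the right side follows by repeating SPO 1. Otherwise neither term is a subterm of the other, since $t\geqslant_{\mathcal A}s$ is impossible and (A2) holds. Then neither is a variable, since substituting the other term $u$ for that variable would give $u>_{\mathcal A}u$. Hence $s\sqsupset t$. Each argument $t_j$ of $t$ satisfies $s>_{\mathcal A}t\geqslant_{\mathcal A}t_j$, so $s>_{\mathsf{wpo}}t_j$, and thus $s>_{\mathsf{spo}}t_j$. Now SPO 2a applies.

*Case 2: $s\geqslant_{\mathcal A}t$ but not $s>_{\mathcal A}t$. The definitions are the same.* WPO 1 fails and the guard $s\geqslant_{\mathcal A}t$ of WPO 2 holds. If $s$ and $t$ have roots $f$ and $g$, then $s\sqsupset t$ means $f\succ g$ and $s\sqsupseteq t$ means $f\succsim g$. So WPO 2a, 2b(i) and 2b(ii) are SPO 1, 2a and 2b, respectively.

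*Case 3: not $s\geqslant_{\mathcal A}t$. Both sides fail.* WPO 1, WPO 2 and SPO 2 each entail $s\geqslant_{\mathcal A}t$. So does SPO 1, because $s_i\geqslant_{\mathsf{spo}}t$ gives $s_i\geqslant_{\mathsf{wpo}}t$, and then $s\geqslant_{\mathcal A}s_i\geqslant_{\mathcal A}t$ by (A2) and (1).

Finally, ${>_{\mathsf{mspo}}}={\geqslant_{\mathcal A}}\cap{>_{\mathsf{wpo}}}={>_{\mathsf{wpo}}}$ by (1). ∎

**Example 6.** We illustrate the cases with terms from [13, Example 9]. Let $\mathsf f_{\mathcal A}(x)=x$ and $\mathsf g_{\mathcal A}(x)=x+1$ on $\mathbb N$, and let $\mathsf f\succ\mathsf g$. The terms $s=\mathsf f(\mathsf g(x))$ and $t=\mathsf g(\mathsf f(\mathsf f(x)))$ both have the value $x+1$, so Case 2 applies. As $\mathsf f\succ\mathsf g$, in either order it suffices that $s$ is greater than $\mathsf f(\mathsf f(x))$. This pair falls under Case 1, so both orders put $s$ above $t$. The reversed pair $(\mathsf f(\mathsf f(x)),s)$ falls under Case 3, and both orders reject it.

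The hypothesis of Theorem 5 cannot be weakened.

**Proposition 7.** *If $>_{\mathsf{spo}}$ equals $>_{\mathsf{wpo}}$ or $>_{\mathsf{mspo}}$, then $\mathcal A$ is simple.*

*Proof.* In either case ${>_{\mathsf{spo}}}\subseteq{\geqslant_{\mathcal A}}$. For distinct variables $x_1,\dots,x_n$, SPO 1 then yields $f(x_1,\dots,x_n)\geqslant_{\mathcal A}x_i$. ∎

## 4 Generalized Comparisons

The proof of Theorem 5 does not look inside the comparison of roots and arguments, so that comparison can be made a parameter. Such parameters are familiar from general schemes for path orders [3, 5, 6] and from the abstract WPO of [7].

**Definition 8.** A *local test* $\Phi$ maps each relation $R$ on terms to a relation $\Phi(R)$ on non-variable terms. For fixed $s$ and $t$, whether $(s,t)\in\Phi(R)$ may depend only on the restriction of $R$ to pairs $(u,v)$ with $|u|+|v|<|s|+|t|$. Given a local test and an order pair $(\gtrsim,>)$ on terms, we define two relations by recursion.

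- The relation $>_{\mathsf W}$ is defined as in Definition 1, with $(\gtrsim,>)$ in place of $(\geqslant_{\mathcal A},>_{\mathcal A})$, and with "(i) or (ii)" replaced by "$(s,t)\in\Phi(>_{\mathsf W})$".
- The relation $>_{\mathsf S}$ is defined as $>_{\mathsf{spo}}$ in Definition 2, with "a or b" replaced by "$s>t$, or both $s\gtrsim t$ and $(s,t)\in\Phi(>_{\mathsf S})$".

**Theorem 9.** *Let $\Phi$ be a local test and $(\gtrsim,>)$ a stable order pair on terms such that $\gtrsim$ has the subterm property. Then ${>_{\mathsf W}}={>_{\mathsf S}}$.*

*Proof.* Replacing $\gtrsim$ by ${\gtrsim}\cup{>}$ preserves the hypotheses and changes neither relation. We may therefore assume ${>}\subseteq{\gtrsim}$, so that the analogues of (A1), (A2) and (1) hold. Repeat the induction of Theorem 5. Cases 1 and 3 carry over, since the new condition in $>_{\mathsf S}$ follows from $s>t$ and entails $s\gtrsim t$. In Case 2 that condition reduces to $(s,t)\in\Phi(>_{\mathsf S})$. By locality and the induction hypothesis, this is equivalent to $(s,t)\in\Phi(>_{\mathsf W})$. ∎

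Saito and Hirokawa expected their theorem to extend to multiset comparison and status functions [9, Section 5]. The next corollary confirms the coincidence when no argument is dropped and arguments are identified only if they are syntactically equal.

**Corollary 10.** *Let $\mathcal A$ be simple. In both WPO 2b(ii) and SPO 2b, compare the arguments by the multiset extension, or lexicographically after a permutation, with the same choice in both orders for each pair of root symbols. Then the resulting relations $>_{\mathsf{wpo}}$, $>_{\mathsf{spo}}$ and $>_{\mathsf{mspo}}$ coincide.*

*Proof.* For $s$ and $t$ with roots $f$ and $g$, let $(s,t)\in\Phi(R)$ if $f\succ g$, or if $f\succsim g$ and the chosen extension of $R$ relates the argument lists. This test is local. With the pair $(\geqslant_{\mathcal A},>_{\mathcal A})$ it makes $>_{\mathsf W}$ the modified WPO and $>_{\mathsf S}$ the modified SPO. Apply Theorem 9 and the inclusion (1), which still holds. ∎

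Theorem 9 also covers the generalized WPOs of [11, Definition 1], which take a second pair $(\sqsupseteq_B,\sqsupset_B)$ in place of a precedence. Let $(s,t)\in\Phi(R)$ if $s\sqsupset_Bt$, or if $s\sqsupseteq_Bt$ and $R^{\mathsf{lex}}$ relates the argument lists. Then $>_{\mathsf W}$ is the generalized WPO, and $>_{\mathsf S}$ is the SPO of the lexicographic combination of the two pairs. They are equal when the first pair satisfies the hypotheses of Theorem 9. Intersecting both with the same preorder gives the identity of [11, Theorem 6].

## 5 Future Work

For simple algebras, we have obtained the coincidence of WPOs with the associated SPOs and MSPOs from a single case distinction. Two questions lie outside this argument.

**Local tests.** Theorem 9 equates two relations, but an arbitrary local test need not make them reduction orders. It would be useful to adapt the sufficient conditions known for general path orders [5] to order pairs.

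**Partial status.** If argument positions may be ignored throughout the recursion, the coincidence can fail [11, Example 14]. The obstacle is visible in Case 1, where SPO 1 can no longer reach every proper subterm. One may ask for which algebras and partial status functions the coincidence survives.

## References

1. C. Borralleras. *Ordering-Based Methods for Proving Termination Automatically.* PhD thesis, Universitat Politècnica de Catalunya, 2003.
2. C. Borralleras, M. Ferreira, and A. Rubio. Complete monotonic semantic path orderings. In *Proc. 17th CADE*, LNCS 1831, pages 346–364, 2000.
3. M. C. F. Ferreira. Recursively defined (quasi) orders on terms. Technical Report UU-CS-1997-13, Utrecht University, 1997.
4. A. Geser. On a monotonic semantic path ordering. Ulmer Informatik-Berichte 92-13, Universität Ulm, 1992.
5. A. Geser. An improved general path order. *Applicable Algebra in Engineering, Communication and Computing*, 7:469–511, 1996.
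6. S. Kamin and J.-J. Lévy. Two generalizations of the recursive path ordering. Unpublished manuscript, University of Illinois, 1980.
7. T. Omae, K. Kusakari, A. Yamada, and T. Sakabe. An abstraction of the weighted path order for proving termination of term rewriting systems (in Japanese). *RIMS Kôkyûroku*, 1941, 2015.
8. T. Saito. *Unifying Semantic Path Order and Weighted Path Order.* PhD thesis, JAIST, 2026.
9. T. Saito and N. Hirokawa. Generalizing weighted path orders. arXiv:2307.13973, 2023.
10. T. Saito and N. Hirokawa. Weighted path orders are semantic path orders. In *Proc. 14th FroCoS*, LNCS 14279, 2023.
11. T. Saito and N. Hirokawa. Unifying semantic path order and weighted path order. arXiv:2605.29393, 2026.
12. T. Saito and N. Hirokawa. Semantic path orders are generalized weighted path orders. arXiv:2610.39536, 2026.
13. A. Yamada, K. Kusakari, and T. Sakabe. A unified ordering for termination proving. *Science of Computer Programming*, 111:110–134, 2015.
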